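# A Square Law for Trace-Optimal Ellipsoidal Estimation of Slowly Sampled Generic Unstable Plants, and Its Cost in Self-Triggered Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Preventive self-triggered control (PSTC) encloses the plant state in an ellipsoid, minimizes its trace at every step, and samples before an event-triggering condition can be violated. We ask how many samples are forced by missing information and how many by the ellipsoids. We treat almost every unstable linear plant with $m$ outputs and more than $m$ states, assuming that disturbance reachable sets are enclosed within a constant factor.

Under slow periodic sampling, on runs that use at most a fixed fraction of the uncertainty bounds, the long-run diameter of the trace-optimal ellipsoid is the *square* of the diameter of the exact state set, up to factors polynomial in the period. With constant weights, the same recursion matches the exact diameter up to such factors.

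For a large triggering margin $\epsilon$ and no cap on inter-sample times, the least worst-case rate of false alarms among all preventive schedulers is asymptotic to $H/\ln\epsilon$, where $H$ is the sum of every $m$-th unstable growth exponent. Constant weights attain it. At rest, trace-optimal PSTC attains it if and only if there are at most $m$ unstable modes. It can lose any factor below two, and no more than two.

## 1 Introduction

Event-triggered control transmits a measurement when a condition monitored at the sensor is violated. In periodic event-triggered control (PETC), the condition is checked on a clock [8]. Self-triggered control has no such monitor, so it must anticipate violations. With output feedback, disturbances and noise, this can be done with a set that is guaranteed to contain the state [4, 6].

The PSTC of Gleizer and Mazo [6] uses an ellipsoid. Each Minkowski sum and each intersection is enclosed in the member of least trace of a one-parameter family. Its authors suspect that their approximations cause extra communication, especially near the origin and when disturbances are well below their bounds. They do not quantify this loss, or the communication that any preventive scheme would need.

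The ellipsoidal recursion goes back to Schweppe [14], and data-independent weights appear already in Bertsekas and Rhodes [3]. Step-by-step trace minimization was developed in [5, 9, 10, 13]. It is well understood that such steps need not be optimal over a horizon. Recent work establishes input-to-state stability [2] or boundedness [17] for related ellipsoidal observers, and [1] compares estimators on benchmarks. We know of no sharp long-run comparison between the trace-optimal estimator and the exact state set.

On the communication side, the data-rate theorem [15] counts bits, whereas we count noisy vector samples. Variance-based triggering [16] is the stochastic counterpart of PSTC at rest. Park and Sahai [12] showed that random nonuniform sampling removes resonances in intermittent Kalman filtering. Our genericity argument has a similar purpose, but perturbs the plant and covers all schedules at once.

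This work has two contributions. First, for almost every unstable plant and every bounded schedule, we derive a max-plus recursion for the size of the trace-optimal ellipsoid. It holds on runs with slack in the bounds, provided the reachable sets are enclosed within a constant factor, and it gives the square law. Second, for large margins, we find the optimal false-alarm rate of preventive scheduling, show that *removing* both optimizations from PSTC attains it, and determine the inter-sample times of the original algorithm at rest. All results are asymptotic, and we do not estimate the constants.

### 1.1 Notation

The Euclidean and induced norms are $|\cdot|$, the unit ball is $\mathcal B$, and $\mathcal E(M)=M^{1/2}\mathcal B$ for $M\succeq0$. Sums of sets are Minkowski sums, and $x^+=\max(x,0)$.

The letter $K$ denotes a large constant that may change from line to line. Like the constants in $O(\cdot)$, it may depend on the plant, the clock, the bounds, and the parameters $K_0,\sigma,\theta,\gamma$ introduced below. It never depends on the run, the schedule, the sample index, $T$ or $\epsilon$.

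## 2 Preliminaries

### 2.1 Recursive guaranteed state estimation

Consider the plant
$$\dot\xi=A\xi+B\hat\upsilon+E\omega,\qquad \psi=C\xi+\nu,$$
with $n$ states, $m<n$ outputs and known input $\hat\upsilon$. A run is *admissible* if $\xi(0)\in\mathcal E(P_0)$ and, at all times, $\omega\in\mathcal E(\bar W)$ and $\nu\in\mathcal E(V)$. The three matrices are known and positive definite. For a fixed $\theta<1$, a *$\theta$-run* is one that satisfies these bounds with each set scaled by $\theta$.

Time is counted in ticks of length $h$, and $\Phi=e^{Ah}$. Measurements $y_b$ are taken at ticks $0=k_0<k_1<\cdots$, with $\kappa_b=k_{b+1}-k_b$. The *exact set* $\mathcal X_b$ consists of the states at $k_b$ compatible with the bounds, the input and $y_0,\dots,y_b$. Let $\mathcal R(\kappa)$ be the set that the disturbance can reach from zero in $\kappa$ ticks.

**Assumption 1.** The estimator uses matrices $W(\kappa)$ with $\mathcal R(\kappa)\subseteq\mathcal E(W(\kappa))\subseteq K_0\mathcal R(\kappa)$, for a constant $K_0$.

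Such matrices exist by John's theorem. The assumption ensures that the losses found below are not caused by poor off-line reachability.

Given a prior $\bar x_b+\mathcal E(P_b)$, with $\bar x_0=0$, put
$$q_1(x)=|P_b^{-1/2}(x-\bar x_b)|^2,\qquad q_2(x)=|V^{-1/2}(Cx-y_b)|^2,\qquad S=C^{\mathsf T}V^{-1}C.$$
The *fusion* with weight $\lambda\in(0,1]$ is $\{\lambda q_1+(1-\lambda)q_2\le1\}=\tilde x_b+\mathcal E(X_b)$, where
$$X_b=zZ^{-1},\quad Z=\lambda P_b^{-1}+(1-\lambda)S,\quad z=1-\min_x\,[\lambda q_1+(1-\lambda)q_2].\tag{1}$$
The *prediction* with weight $p>0$ moves the center along the nominal dynamics and sets
$$P_{b+1}=(1+p^{-1})Y_b+(1+p)W(\kappa_b),\qquad Y_b=\Phi^{\kappa_b}X_b(\Phi^{\kappa_b})^{\mathsf T}.\tag{2}$$
For any weights, these ellipsoids contain the exact set [6]. We compare two choices.

- The **trace-optimal** estimator of [6] takes a $\lambda$ minimizing $\operatorname{Tr}X_b$, and $p=p_b=(\operatorname{Tr}Y_b/\operatorname{Tr}W(\kappa_b))^{1/2}$.
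- The **constant-weight** estimator takes $\lambda=1/2$ and $p=1$.

### 2.2 Regular plants

Let $\Phi$ have distinct eigenvalues $\phi_i$ with eigenvectors $w_i$, ordered so that $\alpha_i=\ln|\phi_i|$ is nonincreasing. Let $d$ be the number of positive $\alpha_i$, and define
$$J=\Big\lfloor\frac{n-1}{m}\Big\rfloor,\qquad \beta_j=\alpha_{jm+1},\qquad H=\sum_{j=0}^J\beta_j^+=\alpha_1^++\alpha_{m+1}^++\alpha_{2m+1}^++\cdots.$$

For integers $s_0>\dots>s_J$, let $\mathcal O$ be the $(J+1)m\times n$ matrix whose block $(j,i)$ is $\phi_i^{s_j}Cw_i$. Its row $r$ belongs to the time $\tau_r=s_{\lfloor(r-1)/m\rfloor}$. Put $N=1+s_0-s_J\ge2$.

**Definition 1.** The plant is *regular* if $(A,E)$ is controllable, the $\phi_i$ are distinct and off the unit circle, and there is $a>0$ such that
$$\big|\det \mathcal O|_{\{1,\dots,q\},\{i_1,\dots,i_q\}}\big|\ \ge\ N^{-a}\prod_{r=1}^q|\phi_{i_r}|^{\tau_r}\tag{3}$$
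for all $s_0>\dots>s_J$, all $q\le n$ and all $i_1<\dots<i_q$.

Taking $q=1$ shows that $(\Phi,C)$ is then observable.

**Lemma 1.** For every $h>0$, Lebesgue-almost every $(A,C,E)$ is regular.

The proof is in Appendix D. Assumption 1 and the following one are in force in all theorems.

**Assumption 2.** The plant is regular and unstable ($d\ge1$).

By controllability, $\mathcal R(1)$ contains a ball around zero. Also, $\mathcal R(\kappa)=\sum_{l<\kappa}\Phi^l\mathcal R(1)$ is convex. Keeping the first and last terms gives the left inclusion below. Summing geometric series on the stable and unstable subspaces gives the right one:
$$K^{-1}(\mathcal B+\Phi^\kappa\mathcal B)\subseteq\mathcal R(\kappa)\subseteq\mathcal E(W(\kappa))\subseteq K(\mathcal B+\Phi^\kappa\mathcal B).\tag{4}$$
In particular, $\tfrac12\ln\operatorname{Tr}W(\kappa)=\beta_0\kappa+O(1)$.

## 3 Problem definition and estimation results

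**Problem 1.** Determine how much larger the trace-optimal ellipsoid is than the exact set, and how much more often PSTC samples than a preventive scheduler must.

For $1\le j\le\min(b,J)$, define
$$G_{b,j}=\sum_{l=1}^{j-1}\beta_l\kappa_{b-l}+\beta_j^+\kappa_{b-j}.$$
All maxima and minima over $j$ use this range. The quantity $G_{b,j}$ is the logarithmic growth of an error that enters $j$ intervals before $k_b$ and stays hidden from the last $j$ measurements. Since the $\beta_l$ are nonincreasing,
$$\max_jG_{b,j}=\sum_{l=1}^{\min(b,J)}\beta_l^+\kappa_{b-l}.$$
For $b\ge J$, the maximum is attained at a fixed index $j^*$: the last $j\ge1$ with $\beta_j>0$, or $1$ if there is none.

We measure an ellipsoid by $u_b=\frac12\ln\operatorname{Tr}X_b$, which is its log-diameter up to $O(1)$.

**Theorem 1.** Consider any $\theta$-run and any schedule with all $\kappa_b\le T$, where $T\ge2$. For all $b\ge1$,
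$$\ln\operatorname{diam}\mathcal X_b=\max_jG_{b,j}+O(\ln T),\tag{5}$$
and $u_b$ of the constant-weight estimator satisfies the same formula. The trace-optimal estimator satisfies
$$u_b=\max_j\big(\tfrac12u_{b-j}+G_{b,j}\big)+O(\ln T).\tag{6}$$

The proof is in Appendix B. The term $u_{b-j}/2$ arises because the optimal $p$ is about as large as the current diameter, so (2) inflates the disturbance by its square root. This mostly thickens the short axes and costs little trace. But those axes become the long ones after later measurements have removed the others.

**Corollary 1 (square law).** If all $\kappa_b=T$, then on every $\theta$-run and for all $b\ge K\ln T$, the exact set and the trace-optimal estimator satisfy
$$\ln\operatorname{diam}\mathcal X_b=(H-\alpha_1)T+O(\ln T),\qquad u_b=2(H-\alpha_1)T+O(\ln T).$$
The ratio of their diameters is exponential in $T$ if and only if $d>m$.

*Proof.* For $b\ge J$ we have $\max_jG_{b,j}=(H-\alpha_1)T$. By (6), $\chi_b=u_b-2(H-\alpha_1)T$ satisfies $|\chi_b|\le\frac12\max_j|\chi_{b-j}|+O(\ln T)$. Its first $J$ values are $O(T)$, so it is $O(\ln T)$ after $O(\ln T)$ steps. Finally, $H>\alpha_1$ exactly when $\alpha_{m+1}>0$. ∎

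## 4 Self-triggered control

We use the loop of [6]. A linear discrete-time controller runs at every tick on the held measurement and produces a command $\upsilon$. Let $\zeta=(\psi,\upsilon)$, evaluated before any update, and let $\hat\zeta$ be the output and input held since the last sample. The reference PETC triggers when
$$\eta(\zeta,\hat\zeta)=|\zeta-\hat\zeta|^2-\sigma^2|\zeta|^2>\epsilon^2,\qquad 0\le\sigma<1.$$

**Definition 2.** A *scheduler* chooses $\kappa_b\ge1$ as a function of the data available at $k_b$. It is *preventive* if $\eta\le\epsilon^2$ at every non-sampling tick of every admissible run. A sample is a *false alarm* if, when it is taken,
$$|\zeta-\hat\zeta|^2\le\tfrac12(\sigma^2|\zeta|^2+\epsilon^2).$$
If $F(k)$ counts the false alarms in ticks $1,\dots,k$, we write $\underline\Lambda$ and $\overline\Lambda$ for the lower and upper limits of $F(k)/k$.

The *idle run* has zero initial plant and controller states, no disturbance and no noise. On it, PETC never triggers and every sample is a false alarm.

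At tick $k_b+\kappa$ we have $\zeta=\tilde\zeta+e_1+e_2+e_3$, where $\tilde\zeta$ is the nominal prediction. The errors, padded with zeros, lie in $C\Phi^\kappa\mathcal E(X_b)$, $C\mathcal E(W(\kappa))$ and $\mathcal E(V)$. With $g=(1-\sigma^2)\tilde\zeta-\hat\zeta$,
$$\eta(\zeta,\hat\zeta)=\eta(\tilde\zeta,\hat\zeta)+2\sum_ig^{\mathsf T}e_i+(1-\sigma^2)\sum_{i,l}e_i^{\mathsf T}e_l.\tag{7}$$
The bound $\bar\eta$ of [6, Theorem 3] maximizes each term separately. PSTC chooses the first $\kappa$ with $\bar\eta>\epsilon^2$, and is preventive with either estimator. We omit the cap on $\kappa$ used in [6]. For an unstable plant the search terminates without it (Appendix C).

Throughout, the bounds are fixed, $L=\ln\epsilon$ is large, and $\delta=(\ln L)/L$.

**Theorem 2 (the optimal rate).**

(a) Every preventive scheduler has $L\underline\Lambda\ge H-O(\delta)$ on the idle run.

(b) Constant-weight PSTC has $L\overline\Lambda\le H+O(\delta)$ on every admissible run.

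For one output, $H$ is the quantity $\sum_i\alpha_i^+$ of the data-rate theorem. For several outputs, it can exceed the value $\sum_i\alpha_i^+/m$ suggested by counting bits.

**Theorem 3 (trace-optimal PSTC).**

(a) On every $\theta$-run with $|\hat\zeta|\le\gamma\epsilon$ throughout, for a fixed $\gamma$, we have $L\overline\Lambda\le2H+O(\delta)$.

(b) On the idle run, $\kappa_0=L/\alpha_1+O(\ln L)$ and, for $b\ge1$,
$$\kappa_b=\frac1{2\alpha_1}\min_j\big(L+\alpha_1\kappa_{b-j}-2G_{b,j}\big)+O(\ln L).\tag{8}$$
Moreover, $L\underline\Lambda\ge2H-\alpha_1-O(\delta)$.

(c) If $d\le2m$ and $\alpha_{m+1}<\alpha_1$, then on the idle run $\kappa_b=L/(2H-\alpha_1)+O(\ln L)$ for all large $b$.

Both theorems are proved in Appendix C. Part (c) covers the case $d\le m$, where $H=\alpha_1$. So the idle rate of trace-optimal PSTC is asymptotically optimal if and only if $d\le m$.

**Remark 1.** A fixed $\lambda$ is offered in [6] as a way to save computation. On its own it does not remove the loss. Our proofs use only the conclusions of Lemma 4 below, which also hold for a fixed $\lambda\in(0,1)$. Thus (6) and Theorem 3 persist as long as $p$ is trace-optimal. A fixed positive definite weighting of the trace does not help either, since it is a change of coordinates.

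**Remark 2.** With a zero-order hold, the idle run is a benchmark for false alarms and not a typical run. Suppose instead that $\sigma=0$ and $\hat\zeta$ is replaced by the prediction $\tilde\zeta$, in the spirit of model-based PETC [7]. Then (7) takes its idle form on every run. The same proof gives Theorem 3(b) and (c) on every $\theta$-run, with all samples counted.

## 5 Example

The batch reactor simulated in [6] has two unstable modes and two outputs. Regular plants of that type suffer no first-order loss. We therefore consider regular single-output plants with a dominant complex pair, $\alpha_1=\alpha_2=\alpha>0$. Put $x_b=\alpha\kappa_b/L$ on the idle run.

For $n=2$, equation (8) reads $x_b=(1-x_{b-1})/2+O(\delta)$. Trace-optimal PSTC thus samples at a rate asymptotic to $3\alpha/L$, against the optimal $2\alpha/L$.

Now add a real mode with $\alpha_3=c\alpha$, where $0<c<1/2$. By Lemma 1, there are regular plants of this kind with arbitrarily small $c$. Up to errors of size at most $\Delta=O(\delta)$, we have $x_0=1$, $x_1=(1-x_0)/2$, and
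$$x_b=\min\Big\{\frac{1-x_{b-1}}2,\ \frac12-x_{b-1}+\Big(\frac12-c\Big)x_{b-2}\Big\}\qquad(b\ge2).$$

We claim that, for large $L$, every odd $b$ satisfies $x_b\le2\Delta/c$ and $x_{b-1}\ge1/4$. This holds for $b=1$. If it holds for $b$, the first entry attains the minimum at step $b+1$. Hence $|x_{b+1}-(1-x_b)/2|\le\Delta$, and $x_{b+1}\ge1/4$. The second entry then gives
$$x_{b+2}\le(1-c)x_b+2\Delta\le2\Delta/c,$$
which proves the claim.

The samples therefore come in close pairs, about $L/(2\alpha)$ ticks apart. The rate is asymptotic to $4\alpha/L$, against the optimal $(2+c)\alpha/L$. The ratio tends to $2$ as $c\to0$, so the factor $2$ in Theorem 3(a) is sharp already with three states. Since $4\alpha>2H-\alpha_1$, the formula in Theorem 3(c) does not extend to all regular plants.

## 6 Conclusions

For generic unstable plants sampled with a long period, on runs with slack, trace minimization squares the guaranteed uncertainty. In PSTC with a large margin, it can nearly double the idle traffic. Constant weights avoid both losses and need no line search. With them, neither the use of ellipsoids nor the term-by-term bound $\bar\eta$ affects the worst-case false-alarm rate to first order.

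Outside Theorem 3(c) and Section 5, we have the recursion (8) and two-sided bounds, but no closed formula for the trace-optimal rate. Our results also do not say which estimator is better at moderate margins.

## Appendix A: Errors hidden from the samples

Set $k_l=l$ for $l<0$. Fix $b$, and form $\mathcal O$ with $s_j=k_{b-j}$, so that $N=N_b=1+k_b-k_{b-J}$. A *free motion* is a sequence $x(t)=\Phi^tx(0)$, $t\in\mathbb Z$.

Let $f$ be the continuous convex function on $[k_{b-J},\infty)$ with $f(k_b)=0$, slope $\beta_0$ after $k_b$, and slope $\beta_j$ on $[k_{b-j},k_{b-j+1}]$ for $1\le j\le J$. Then
$$G_{b,j}=-\min\{f(k_{b-j}),f(k_{b-j+1})\}.\tag{9}$$
Put $f_i^*=\min_t(f(t)-\alpha_it)$. Every complex free motion can be written as $x_c(t)=\sum_ic_ie^{f_i^*}\phi_i^tw_i$, and
$$|x_c(t)|\le K|c|e^{f(t)}\qquad(t\ge k_{b-J}).\tag{10}$$

Define $\tilde{\mathcal O}_{ri}=e^{-f(\tau_r)}\mathcal O_{ri}e^{f_i^*}$. Its entries are bounded by $K$, and $\tilde{\mathcal O}c$ stacks the vectors $e^{-f(s_j)}Cx_c(s_j)$.

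If row $r\le n$ belongs to $s_j$, then $\alpha_r$ and (for $r<n$) $\alpha_{r+1}$ lie in $[\beta_{j+1},\beta_j]$, where $\beta_{J+1}=-\infty$. This interval is the subdifferential of $f$ at $s_j$. So $f_r^*$ and $f_{r+1}^*$ are both attained at $\tau_r$. By (3), the minors of $\tilde{\mathcal O}$ on rows $1,\dots,q$ and columns $1,\dots,q$ or $2,\dots,q+1$ therefore have modulus at least $N_b^{-a}$.

**Lemma 2.** For $0\le j\le J$ there is a real free motion $x$ such that

- $Cx(k_l)=0$ for $b-j<l\le b$;
- $|x(t)|\le e^{f(t)}$ for $t\ge k_{b-J}$;
- $|x(t)|\ge K^{-1}N_b^{-a}e^{\beta_0(t-k_b)}$ for $t\ge k_b$.

For $j=0$ the factor $N_b^{-a}$ can be omitted.

*Proof.* Let $q=jm<n$. Take for $c_1,\dots,c_{q+1}$ the signed maximal minors of the upper left $q\times(q+1)$ block of $\tilde{\mathcal O}$, with $c_1=1$ if $q=0$. Set the other entries to zero. Then $c$ is annihilated by the first $q$ rows, $|c|\le K$, and $|c_1|\ge N_b^{-a}$.

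Since $f_1^*=-\beta_0k_b$, the first modal coordinate of $x_c(t)$ has modulus $|c_1|e^{\beta_0(t-k_b)}$. For the real or the imaginary part of $x_c$, that coordinate is at least half as large. Divide this part by $K$ and use (10). ∎

**Lemma 3.** Let numbers $\mu_l\ge0$ and sets $\mathcal D_l$ satisfy $\mathcal D_0\subseteq K\mathcal B$ and
$$C\mathcal D_l\subseteq Ke^{\mu_l}\mathcal B,\qquad \mathcal D_{l+1}\subseteq K\big(\Phi^{\kappa_l}\mathcal D_l+e^{\mu_l}\mathcal E(W(\kappa_l))\big).$$
Then $\mathcal D_b\subseteq KN_b^ae^M\mathcal B$, where $M=\max\{\mu_b,\ \max_j(\mu_{b-j}+G_{b,j})\}$.

*Proof.* Trace a point $x_b\in\mathcal D_b$ back through $J$ steps. By (4) and (9), we obtain $x_{b-J},\dots,x_b$ with
$$x_{l+1}=\Phi^{\kappa_l}(x_l+d_l')+d_l'',$$
$$|Cx_l|,\ |d_l'|\le Ke^{M+f(k_l)},\qquad |d_l''|\le Ke^{M+f(k_{l+1})}.$$
If $b<J$, take $x_l=0$ for $l<0$ and $d''_{-1}=x_0$. This is allowed because $M+f(k_0)\ge\mu_0\ge0$.

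Consider the component along $w_i$ of one impulse. It acts at $s=k_l$ for $d_l'$, and at $s=k_{l+1}$ for $d_l''$. Let $y$ be the free motion passing through this component at time $s$. The recursion with only this impulse has two convenient solutions:

- zero up to index $l$, and $y$ afterwards;
- $-y$ up to index $l$, and zero afterwards.

The first evaluates $y$ only at times $t\ge s$, and the second only at times $t\le s$. On at least one side of $s$, the convex function $f(t)-\alpha_it$ stays at or above its value at $s$. The corresponding solution is bounded by $Ke^{M+f}$.

Subtract these solutions for all impulses and modes. What remains is a free motion $x_c$ with $|\tilde{\mathcal O}c|\le Ke^M$. The first $n$ rows of $\tilde{\mathcal O}$ have an inverse of norm at most $KN_b^a$, so $|c|\le KN_b^ae^M$. Now apply (10) at $k_b$. ∎

## Appendix B: Proof of Theorem 1

**Lemma 4.** On a $\theta$-run, the trace-optimal fusion satisfies

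1. $\mathcal E(P_b)\cap\ker C\subseteq K\mathcal E(X_b)$;
2. $K^{-1}I\preceq X_b\preceq KP_b$;
3. $C\mathcal E(X_b)\subseteq Ke^{u_b/2}\mathcal B$.

*Proof.* Suppose the true state $\xi$ lies in $\bar x_b+\theta\mathcal E(P_b)$, as it does for $b=0$. For every $\lambda$,
$$1-z+|Z^{1/2}(\xi-\tilde x_b)|^2=\lambda q_1(\xi)+(1-\lambda)q_2(\xi)\le\theta^2.$$
So $1-\theta^2\le z\le1$, and $|X_b^{-1/2}(\xi-\tilde x_b)|^2\le1-(1-\theta^2)/z\le\theta^2$. The enclosure (2) remains valid when all sets are scaled by $\theta$, so the supposition propagates to every $b$.

By (4), $P_b\succeq K^{-1}I$. Claim 1 and the lower bound in claim 2 now follow from (1).

Let $R$ be the largest norm in $\mathcal E(P_b)\cap\ker C$. Since $m<n$, we have $R\ge K^{-1}$. For every $\lambda$, the set $\mathcal E(Z^{-1})$ contains this slice scaled by $\lambda^{-1/2}$, so $\operatorname{Tr}Z^{-1}\ge R^2/\lambda$.

For $\lambda=1/2$, any $x\in\mathcal E(Z^{-1})$ lies in $\sqrt2\,\mathcal E(P_b)$ and has $|Cx|\le K$. Its orthogonal projection onto $\ker C$ is within distance $K$ of $x$, and so lies in $K\mathcal E(P_b)$. Thus $|x|\le KR$ and $\operatorname{Tr}Z^{-1}\le KR^2$. A minimizing $\lambda$ therefore exists and is at least $K^{-1}$. This completes claim 2.

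At the minimizer, the derivative of $\ln\operatorname{Tr}X_b$ in $\lambda$ is nonpositive. We have $\lambda Z'=Z-S$ and $\lambda z'=\lambda(q_2-q_1)(\tilde x_b)\ge z-1$. Hence
$$0\ \ge\ \frac{\lambda z'}z-1+\frac{\operatorname{Tr}(Z^{-1}SZ^{-1})}{\operatorname{Tr}Z^{-1}}\ \ge\ \frac1z\Big(\frac{\operatorname{Tr}(X_bSX_b)}{\operatorname{Tr}X_b}-1\Big).$$
So $|V^{-1/2}CX_b|^2\le\operatorname{Tr}X_b$, which gives $|CX_bC^{\mathsf T}|\le Ke^{u_b}$. This is claim 3. ∎

**Constant weights and the exact set.** On any admissible run, $0\le z\le1$. Constant weights thus give $X_l\preceq2P_l$ and $CX_lC^{\mathsf T}\preceq2V$. Since $\mathcal E(M_1+M_2)\subseteq\mathcal E(M_1)+\mathcal E(M_2)$, Lemma 3 applies with $\mathcal D_l=\mathcal E(X_l)$ and $\mu_l=0$. It yields
$$u_b\le\max_jG_{b,j}+O(\ln N_b).\tag{11}$$

Conversely, take $j\ge1$ and $x$ from Lemma 2. By (9) and (4),
$$K^{-1}e^{G_{b,j}}x(k_{b-j+1})\in\mathcal R(\kappa_{b-j}).\tag{12}$$
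On a $\theta$-run, we can change the disturbance on $[k_{b-j},k_{b-j+1}]$, within its bound, so as to displace the state by $1-\theta$ times this vector. None of $y_0,\dots,y_b$ changes. Therefore $\operatorname{diam}\mathcal X_b\ge K^{-1}N_b^{-a}e^{G_{b,j}}$. Since the ellipsoid contains $\mathcal X_b$ and $N_b\le1+JT$, this proves (5) for both sets.

**Trace-optimal weights.** Put $\ell_b=\frac12\ln(1+p_b)\ge0$ and $v_b=\frac12\ln\operatorname{Tr}P_b$. Lemma 4 and (4) give $u_b\ge-K$ and $K^{-1}\le p_b\le Ke^{u_b}$. Also, $\operatorname{Tr}P_{b+1}=(1+p_b)^2\operatorname{Tr}W(\kappa_b)$. Thus
$$2\ell_b\le u_b+K,\qquad v_{b+1}=2\ell_b+\beta_0\kappa_b+O(1).\tag{13}$$

By these bounds and Lemma 4, Lemma 3 applies with $\mathcal D_l=\mathcal E(X_l)$ and $\mu_l=u_l^+/2$. If $M=\mu_b$, it gives $u_b=O(\ln T)$. As $G_{b,1}\ge0$, in either case
$$u_b\le\max_j(\tfrac12u_{b-j}+G_{b,j})+O(\ln T).\tag{14}$$

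For the reverse direction, the vector in (12) multiplied by $e^{\ell_{b-j}}$ lies in $\mathcal E(P_{b-j+1})$. Its free motion lies in $\ker C$ at $k_{b-j+1},\dots,k_b$. By Lemma 4 and $P_{l+1}\succeq Y_l$, it survives these $j$ fusions and predictions up to a constant factor. So
$$K^{-1}e^{\ell_{b-j}+G_{b,j}}x(k_{b+1})\in\mathcal E(P_{b+1}).$$
Lemma 2 and (13) now give
$$2\ell_b\ge\max_j(\ell_{b-j}+G_{b,j})-O(\ln T).\tag{15}$$

Subtracting (15) from (14), the difference $D_b=u_b-2\ell_b$ satisfies $D_b\le\frac12\max_jD_{b-j}+O(\ln T)$. Since $D_0\le K$ and $D_b\ge-K$, induction gives $D_b=O(\ln T)$ uniformly in $b$. Then (14) and (15) prove (6). ∎

We also record the consequence
$$v_{b+1}=u_b+\beta_0\kappa_b+O(\ln T).\tag{16}$$

## Appendix C: Proofs of Theorems 2 and 3

Let $\rho=\rho_b(\kappa)$ be the sum of the radii of the three error sets in (7).

**Lemma 5.** If the PSTC sample at $k_{b+1}$ is a false alarm, then $\rho_b(\kappa_b)\ge\epsilon/26$. If $\bar\eta\le\epsilon^2$, then $\rho\le K(|\hat\zeta|+\epsilon)$.

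*Proof.* By (7), $\bar\eta\le\eta(\zeta,\hat\zeta)+4|g|\rho+\rho^2$ for the true $\zeta$. Put $R^2=\sigma^2|\zeta|^2+\epsilon^2$. At a false alarm, $\eta\le\epsilon^2-R^2/2$ and $|g|\le2R+\rho$. So $\bar\eta>\epsilon^2$ implies $R^2/2<8R\rho+5\rho^2$, and hence $\rho\ge R/26$.

If $\bar\eta\le\epsilon^2$, every candidate $\zeta$ satisfies $(1-\sigma)|\zeta|\le|\hat\zeta|+\epsilon$. Apply this to the candidates $\tilde\zeta\pm e_i$. ∎

By observability, every free motion satisfies
$$|x(t)|\le K\max_{1\le l\le n}|Cx(t-l)|.\tag{17}$$
With (4) and $\alpha_1>0$, this shows that $\rho_b(\kappa)$ is unbounded in $\kappa$. By Lemma 5, PSTC therefore always selects a finite $\kappa_b$.

*Proof of Theorem 2(a).* Consider the idle schedule, and take $x$ from Lemma 2 with $0\le j\le\min(b,J)$. Let $x^*=K^{-1}e^{-f(k_{b-j})}x$. Modify the idle run by an admissible disturbance, acting for one tick after $k_{b-j}$, that brings the state to $x^*(k_{b-j}+1)$.

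All measurements through $k_b$ remain zero. Hence the input remains zero and the schedule is unchanged through $k_{b+1}$. As the scheduler is preventive, $(1-\sigma^2)|Cx^*(t)|^2\le\epsilon^2$ for $k_{b-j}<t<k_{b+1}$.

It follows that $|x^*(k_{b+1})|\le K\epsilon$. Indeed, we use (17) if $k_{b+1}-k_{b-j}>n$, and $|x^*(k_{b-j})|\le1$ otherwise. The lower bound in Lemma 2 gives
$$\sum_{l=0}^j\beta_l\kappa_{b-l}\le L+O(\ln N_b),$$
with error $O(1)$ when $j=0$. That case shows that all $\kappa_b$, and so all $N_b$, are $O(L)$. Now let $j$ be the last index with $\beta_j>0$, and sum over the samples. We obtain $Hk_b\le b\,(L+O(\ln L))+O(L)$, which is the claim. ∎

*Proof of Theorem 2(b).* By (11), (4) and Lemma 5, a false alarm at $k_{b+1}$ requires
$$L\le\sum_{l=0}^J\beta_l^+\kappa_{b-l}+K\ln N_b.$$
Use $\ln N_b\le\ln L+N_b/L$, and sum over the false alarms up to tick $k$. This gives $F(k)(L-K\ln L)\le(H+K/L)(k+J)$. ∎

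*Proof of Theorem 3.* We first show that $v_b\le L+K$ on the runs in (a), which include the idle run.

If $\kappa_b>n$, the $n$ ticks before $k_{b+1}$ did not trigger. Lemma 5 and (17) give $\operatorname{Tr}Y_b\le K\epsilon^2$. Since $\operatorname{Tr}P_{b+1}=(1+p_b^{-1})^2\operatorname{Tr}Y_b$, we get $v_{b+1}\le L+K$. By (13), also $\beta_0\kappa_b\le L+K$. So Theorem 1 and (16) apply with $T=O(L)$.

If $\kappa_b\le n$, then $v_{b+1}\le u_b+K\le v_b+K$. Hence there is a constant $K_1$ with $v_{b+1}\le L+K_1$ whenever $b<J$ or one of $\kappa_{b-J},\dots,\kappa_b$ exceeds $n$. In the remaining case, (6) gives $v_{b+1}\le\frac12\max_jv_{b-j}+O(\ln L)$. For large $L$, induction yields $v_b\le L+K_1$ for all $b$.

(a) At a false alarm, Lemma 5 and $\rho_b(\kappa_b)\le Ke^{v_{b+1}}$ give $v_{b+1}\ge L-K$. By (16), (6) and $u_l\le L+K$,
$$L\le\tfrac12L+\sum_{l=0}^J\beta_l^+\kappa_{b-l}+O(\ln L).$$
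Summing over the false alarms proves the claim.

(b) On the idle run, every sample is a false alarm. So $v_{b+1}=L+O(1)$, and (16) gives $u_b=L-\alpha_1\kappa_b+O(\ln L)$. Since $u_0=O(1)$, this determines $\kappa_0$. Substitution in (6) gives (8). Bound the minimum in (8) by its entry $j^*$ and sum over the samples. The result is $(2H-\alpha_1)k_b\le b\,(L+O(\ln L))+O(L)$.

(c) Put $c=\beta_1^+/\alpha_1\in[0,1)$, so that $2H-\alpha_1=(1+2c)\alpha_1$. Since $\beta_j<0$ for $j\ge2$, we have $G_{b,j}\le G_{b,1}=c\alpha_1\kappa_{b-1}$. Let $\chi_b=L/(2H-\alpha_1)-\kappa_b$. For some $\Delta=O(\ln L)$, equation (8) gives
$$(\tfrac12-c)\chi_{b-1}-\Delta\ \le\ \chi_b\ \le\ \tfrac12\max_j\chi_{b-j}-c\chi_{b-1}+\Delta.$$
Let $U_\pm=\limsup_b(\pm\chi_b)^+$, which are finite. The right inequality gives $U_+\le2cU_-+2\Delta$. The left one gives
$$U_-\le\tfrac12\max(U_+,U_-)+\Delta\le\max(c,\tfrac12)\,U_-+2\Delta.$$
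Hence $U_\pm=O(\ln L)$. ∎

## Appendix D: Proof of Lemma 1

We use the Turán–Nazarov inequality [11]. Let $\Psi(s)=\sum_{\pi=0}^Mc_\pi e^{z_\pi s}$, with complex $c_\pi$ and $z_\pi$. For an interval $I$ and a measurable $\Omega\subseteq I$ of positive measure,
$$\sup_I|\Psi|\le e^{|I|\max_\pi|\operatorname{Re}z_\pi|}\Big(\frac{c_*|I|}{|\Omega|}\Big)^M\sup_\Omega|\Psi|,\tag{18}$$
where $c_*$ is an absolute constant.

The conditions of Definition 1 other than (3) fail only on a null set. Write $hA=UD(\vartheta)U^{-1}$ and $C=\tilde CU^{-1}$, with $D$ in real block-diagonal form. Here $\vartheta\in\mathbb R^n$ lists the real eigenvalues and the real and imaginary parts of the complex pairs. For each number of pairs, $(\vartheta,U,\tilde C)\mapsto(A,C)$ is a submersion wherever the eigenvalues are distinct. So it suffices to prove (3) for almost every $(\vartheta,\tilde C)$.

The matrix $[Cw_1\ \cdots\ Cw_n]$ can be taken to be $\tilde C$ times a fixed invertible matrix. For almost every $\tilde C$, all its square minors are nonzero. Fix such a $\tilde C$ and a cube $Q$ of values of $\vartheta$. Constants may now depend on both.

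Condition (3) is invariant under a common shift of the times, so take $s_J=0$. Fix the times and a list of distinct columns $i_1,\dots,i_q$, in any order. Laplace expansion along the block rows gives
$$\Psi(\vartheta):=\frac{\det\mathcal O|_{\{1,\dots,q\},\{i_1,\dots,i_q\}}}{\prod_r\phi_{i_r}^{\tau_r}}=c_0+\sum_{\pi=1}^Mc_\pi e^{\mu_\pi^{\mathsf T}\vartheta},\qquad M\le n!.$$
The coefficient $c_0$ is a product of nonzero minors, so $|c_0|\ge K^{-1}$. Every other term assigns some mode to a different time. Hence each $\mu_\pi$ is a nonzero vector of Gaussian integers, of norm at most $KN$. The case $M=0$ is immediate, so assume $M\ge1$.

With positive probability, a random real unit vector $e$ satisfies $|\mu_\pi^{\mathsf T}e|\ge K^{-1}$ for all $\pi$. Fix such an $e$. On any line in this direction, $\Psi$ is an exponential polynomial with constant term $c_0$ and other exponents satisfying $K^{-1}\le|z_\pi|\le KN$.

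Choose $\Delta=1/(KN)$ so that all $|z_\pi|\Delta\le1$, and let $\mathsf S$ be the shift by $\Delta$. The operator $\prod_{\pi=1}^M(\mathsf S-e^{z_\pi\Delta})$ has bounded coefficients and maps $\Psi$ to the constant $c_0\prod_\pi(1-e^{z_\pi\Delta})$. Since $|1-e^z|\ge|z|/4$ for $|z|\le1$, every interval $I$ of length $M\Delta$ has $\sup_I|\Psi|\ge K^{-1}N^{-M}$.

By (18), the set $\{|\Psi|<N^{-a}\}$ occupies a fraction at most $KN^{1-a/M}$ of each such interval. By Fubini's theorem, its measure in $Q$ is at most $KN^{1-a/n!}$.

For each $N$ there are at most $KN^n$ choices of times and columns. With $a=(n+3)\,n!$, these measures are summable. By the Borel–Cantelli lemma, almost every $\vartheta\in Q$ violates only finitely many of the inequalities. Each $\Psi$ is analytic and not identically zero, so almost everywhere none of them vanishes. Increasing $a$, depending on $\vartheta$, then removes the finitely many violations. Countably many cubes cover $\mathbb R^n$, which completes the proof. ∎
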